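\documentclass[a4paper,12pt]{article}

\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}

\title{A counting proof of credible interval coverage under empirical priors in a sparse normal mean model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Martin and Ning showed that, in the sparse normal mean model, marginal credible intervals based on an empirical prior can have the nominal frequentist coverage even for signals below their threshold for selection consistency. Must one first locate the full posterior in order to prove this? We show that one need not. A double count bounds the posterior probability of excluding a coordinate, for every data set, and Markov's inequality turns that bound into their theorem. The proof is self-contained and uses no concentration rate, dimension bound, or selection result. It also lowers the required signal strength.

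\smallskip

\emph{Keywords and phrases:} double counting; empirical Bayes; inclusion probability; sparsity; uncertainty quantification.
\end{abstract}

\section{Introduction}
\label{S:intro}

Suppose that we observe independent variables
\[ Y_i \sim \nm(\theta_i,\sigma^2), \quad i=1,\ldots,n, \]
with $\sigma^2$ known and only a small fraction of the means different from zero. Bayes and empirical Bayes estimation in this model is well understood; see \citet{js}, \citet{cv}, and \citet{mw}. The frequentist coverage of credible sets is more delicate, and has been studied by \citet{psv}, \citet{bn}, and \citet{cs}, among others.

For a single mean, the usual route to coverage passes through selection. One shows that the posterior finds the set of non-zero means and then deduces a Bernstein--von Mises theorem; regression versions of this argument appear in \citet{csv}, \citet{mt}, and \citet{ll}. The main result of \citet{mn}, their Theorem~4, goes further. Under an empirical prior, it gives valid marginal credible intervals for a mean that may fall below their selection threshold.

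Their proof, the only one known to us, still rests on selection theory. It first confines the posterior to configurations that contain every large mean and no zero mean. This step draws on two results of \citet{mmw}, on overfitting and on the posterior dimension, and on an appendix that estimates a double sum of chi-square moment generating functions. The remaining configurations are then bounded one at a time.

Here we prove the same theorem without confining the posterior at all. First, we show by counting that an observation is easily included when many others are also large (Lemma~\ref{lem:count}). Second, we check by Markov's inequality that at least half of the large means are likely to produce large observations (Lemma~\ref{lem:signal}). Since half is enough, there is no union bound over the signals, and the other coordinates never enter. The theorem then follows by comparing two thresholds.

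Several ingredients have precedents. The ratio of the posterior masses of $S$ and $S \cup \{k\}$ is already used by \citet{mn}, and comparisons of neighboring models are central to \citet{ywj} and \citet{zc}. Counting the pairs formed by a set and one of its elements is a classical device, familiar from \citet{sperner}. That a prior on the configuration size leads to thresholds depending on the number of large observations is known, for the posterior mode, from \citet{agp}. What we add is the inequality in Lemma~\ref{lem:count} and its use in place of selection theory.

Section~\ref{S:model} sets up the model, Section~\ref{S:coverage} contains the proof, and Section~\ref{S:discuss} closes with a few comments.

\section{The empirical Bayes model}
\label{S:model}

\subsection{Prior and posterior}

Write $\theta=(S,\theta_S)$, where the configuration $S \subseteq \{1,\ldots,n\}$ lists the non-zero coordinates. Given a mass function $f_n$ on $\{0,\ldots,n\}$ and a constant $\tau>0$, the empirical prior is
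\[ \pi(S) = f_n(|S|) \binom{n}{|S|}^{-1}, \qquad (\theta_S \mid S) \sim \nm_{|S|}(Y_S, \sigma^2\tau^{-1} I_{|S|}). \]
The posterior is proportional to this prior times the likelihood raised to a fixed power $\alpha \in (0,1)$, that is, times $\exp\{-\alpha\|Y-\theta\|^2/(2\sigma^2)\}$. Integrating one coordinate at a time shows that the posterior mass function of $S$ is
\begin{equation}
\label{eq:post}
\pi^n(S) \propto \pi(S)\,(1+\alpha/\tau)^{-|S|/2} \prod_{j \notin S} e^{-\alpha Y_j^2/(2\sigma^2)},
\end{equation}
and that, given $S$, the posterior for $\theta_S$ is $\nm_{|S|}(Y_S, v_\alpha I_{|S|})$, with $v_\alpha=\sigma^2/(\alpha+\tau)$. In terms of the inclusion probability $p_k^n=\pi^n(S \ni k)$, the posterior distribution function of $\theta_k$ is therefore
\begin{equation}
\label{eq:H}
H_n(t) = (1-p_k^n)\,1_{[0,\infty)}(t) + p_k^n\,\Phi\bigl(v_\alpha^{-1/2}(t-Y_k)\bigr),
\end{equation}
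where $\Phi$ denotes the $\nm(0,1)$ distribution function.

\subsection{Assumptions and thresholds}

Let $\theta^\star$ be the true mean vector, with $s^\star$ non-zero entries. Both $\theta^\star$ and the index $k$ may vary with $n$. Throughout, we assume that there are constants $K_1,a_1>0$ such that
\begin{equation}
\label{eq:fn}
\frac{f_n(s)}{f_n(s-1)} \geq K_1 n^{-a_1}, \quad s=1,\ldots,n.
\end{equation}
Fix any $M \geq 1+a_1$, and define the set of large means by
\[ S^\dagger = \{j: |\theta_j^\star| > \rho_n\}, \qquad \rho_n^2 = \tfrac{2\sigma^2(1+\alpha)}{\alpha}\, M \log n. \]
Put $s^\dagger=|S^\dagger|$. When $s^\dagger<s^\star$, the coverage threshold $\zeta_n$ of \citet{mn} is given by
\begin{equation}
\label{eq:zeta}
\zeta_n^2 = \tfrac{2\sigma^2(1+\alpha)}{\alpha} \Bigl\{ a_1 \log n + \log \frac{n-s^\dagger}{s^\dagger+1} + (s^\star-s^\dagger-1)\log 2 \Bigr\}.
\end{equation}

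This setting contains theirs. They take $M=\max\{M',1+a_1\}$ for a certain constant $M'$, and they assume $s^\star=o(n)$, as we will in Theorem~\ref{thm:main}. They also require that the ratio in \eqref{eq:fn} be at most $K_2n^{-a_2}$, with $a_2<a_1$ and $s^\star n^{-a_2} \to 0$. These last conditions force $a_1>0$, and we have no other use for them.

\section{Uncertainty quantification}
\label{S:coverage}

\subsection{Credible bounds and inclusion probabilities}

For $\gamma \in (0,1)$, let $t_\gamma=\inf\{t: H_n(t) \geq 1-\gamma\}$ be the upper credible bound for $\theta_k$, and let $z_\gamma=\Phi^{-1}(1-\gamma)$. As in \citet{mn}, uncertainty quantification for $\theta_k$ is called \emph{valid} if, for each $\gamma \in (0,\frac12)$,
\[ \prob_{\theta^\star}(t_\gamma \geq \theta_k^\star) \geq 1-\gamma+o(1), \quad n \to \infty. \]
They observed that validity follows once $p_k^n$ tends to 1. We give a short proof, which covers two-sided intervals as well.

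\begin{lemma}
\label{lem:cover}
If $\E_{\theta^\star}(p_k^n) \to 1$ and $\alpha+\tau \leq 1$, then uncertainty quantification for $\theta_k$ is valid. The interval $[t_{1-\gamma/2},t_{\gamma/2}]$ also has limiting coverage at least $1-\gamma$.
\end{lemma}

\begin{proof}
By \eqref{eq:H}, $H_n$ is uniformly within $\varepsilon=1-p_k^n$ of the $\nm(Y_k,v_\alpha)$ distribution function. So, whenever $\varepsilon<\min(\gamma,1-\gamma)$,
\[ z_{\gamma+\varepsilon} \leq v_\alpha^{-1/2}(t_\gamma-Y_k) \leq z_{\gamma-\varepsilon}. \]
As $\varepsilon \to 0$ in probability, $t_\gamma=Y_k+v_\alpha^{1/2}z_\gamma+o_{\prob}(1)$ for each $\gamma \in (0,1)$. Since $Y_k-\theta_k^\star \sim \nm(0,\sigma^2)$, the one- and two-sided coverage probabilities tend to $\Phi(cz_\gamma)$ and $2\Phi(cz_{\gamma/2})-1$, where $c=(\alpha+\tau)^{-1/2} \geq 1$. For $\gamma<\frac12$, both limits are at least $1-\gamma$.
\end{proof}

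The task, then, is to bound $1-p_k^n$, which depends on all of the data. Define
\[ R_j = C n^{1+a_1} e^{-\alpha Y_j^2/(2\sigma^2)}, \qquad C = K_1^{-1}(1+\alpha/\tau)^{1/2}. \]
The following inequality is the key step. It holds for every $Y$, so the set $B$ may be chosen after looking at the data.

\begin{lemma}
\label{lem:count}
For any $B \subseteq \{1,\ldots,n\}$ containing $k$,
\[ 1-p_k^n \leq \frac{2}{|B|} \max_{j \in B} R_j. \]
\end{lemma}

\begin{proof}
Let $R=\max_{j \in B}R_j$. If $|S|=s$ and $j \in B \setminus S$, then \eqref{eq:post} and \eqref{eq:fn} give
\begin{equation}
\label{eq:ratio}
\frac{\pi^n(S)}{\pi^n(S \cup \{j\})} = \frac{f_n(s)}{f_n(s+1)}\,\frac{n-s}{s+1}\,(1+\alpha/\tau)^{1/2} e^{-\alpha Y_j^2/(2\sigma^2)} \leq \frac{R}{s+1}.
\end{equation}
Take $S \not\ni k$ and multiply the inequality $|B| \leq |S|+|B \setminus S|$ by $\pi^n(S)$. Apply \eqref{eq:ratio} with $j=k$ to the first term, and with each $j \in B \setminus S$ to the second, to get
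\[ |B|\,\pi^n(S) \leq R\,\pi^n(S \cup \{k\}) + R \sum_{j \in B \setminus S} \frac{\pi^n(S \cup \{j\})}{|S|+1}. \]
Now sum over $S \not\ni k$. The left side becomes $|B|(1-p_k^n)$, and the first term on the right becomes $Rp_k^n \leq R$. In the second term, a configuration $T$ arises as $S \cup \{j\}$ at most $|T|$ times, each time with weight $1/|T|$. That term therefore contributes at most $R\sum_T \pi^n(T)=R$.
\end{proof}

\subsection{Signal strength and coverage}

Lemma~\ref{lem:count} is informative for a group of $m$ observations as soon as their $R_j$'s are small compared with $m$. This happens just beyond $|Y_j|=\sigma\lambda_n(m)$, where
\[ \lambda_n(m) = \Bigl\{ \frac{2}{\alpha} \log \frac{n^{1+a_1}}{m} \Bigr\}^{1/2}, \quad m=1,\ldots,n. \]
The next lemma transfers this threshold from the observations to the means.

\begin{lemma}
\label{lem:signal}
Let $A$ be a non-random set of $m$ indices, one of which is $k$, and let $u>0$. If $|\theta_j^\star| \geq \sigma\{\lambda_n(m)+2u\}$ for all $j \in A$, then
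\[ \E_{\theta^\star}(1-p_k^n) \leq (3+4C)\,e^{-\alpha u^2/2}. \]
\end{lemma}

\begin{proof}
Take $B=\{j \in A: |Y_j-\theta_j^\star| \leq \sigma u\}$. Each index in $A$ is left out of $B$ with probability $2\Phi(-u) \leq e^{-u^2/2}$. By Markov's inequality for $|A \setminus B|$,
\[ \prob_{\theta^\star}(k \notin B \text{ or } |B|<m/2) \leq 3e^{-u^2/2}. \]
For $j \in B$ we have $Y_j^2/\sigma^2 \geq \{\lambda_n(m)+u\}^2 \geq \lambda_n(m)^2+u^2$, and hence $R_j \leq Cm\,e^{-\alpha u^2/2}$. So, outside the displayed event, Lemma~\ref{lem:count} gives $1-p_k^n \leq 4Ce^{-\alpha u^2/2}$. On that event, use $1-p_k^n \leq 1$. Adding the two contributions and recalling that $\alpha<1$ completes the proof.
\end{proof}

We can now prove Theorem~4 of \citet{mn}.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:fn} and $s^\dagger<s^\star=o(n)$. If $|\theta_k^\star|>\zeta_n$, then $\E_{\theta^\star}(p_k^n) \to 1$. If, in addition, $\alpha+\tau \leq 1$, then uncertainty quantification for $\theta_k$ is valid.
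\end{theorem}

\begin{proof}
Let $A=S^\dagger \cup \{k\}$, $m=|A|$, and $\lambda=\lambda_n(m)$. Since $m \leq n$ and $a_1>0$, we have $\lambda \to \infty$. Also $s^\dagger+1 \leq 2m$ and, for large $n$, $n-s^\dagger \geq n/2$. Dropping the non-negative last term in \eqref{eq:zeta}, and using $M \geq 1+a_1$, we find
\[ \min_{j \in A} \frac{|\theta_j^\star|^2}{\sigma^2} \geq \frac{\min(\rho_n^2,\zeta_n^2)}{\sigma^2} \geq \frac{2(1+\alpha)}{\alpha} \log \frac{n^{1+a_1}}{4m} = (1+\alpha)\lambda^2-O(1). \]
Therefore $u=\frac12(\min_{j \in A}|\theta_j^\star|/\sigma-\lambda) \to \infty$. Lemma~\ref{lem:signal} gives the first claim, and Lemma~\ref{lem:cover} the second.
\end{proof}

\begin{remark}
The proof in \citet{mn} ends with the estimate
\[ \E_{\theta^\star}(1-p_k^n) \lesssim n^{a_1}\,\frac{n-s^\dagger}{s^\dagger+1}\,2^{s^\star-s^\dagger-1} \exp\Bigl\{-\frac{\alpha\zeta_n^2}{2\sigma^2(1+\alpha)}\Bigr\}. \]
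With $\zeta_n$ as in \eqref{eq:zeta}, the right side equals 1. As written, that argument therefore needs a diverging term added to $\zeta_n^2$. The proof above reaches the threshold exactly as they state it.
\end{remark}

\subsection{Extensions}

We record two by-products, neither of which was used above. The first is a smaller threshold. Keep $A$ and $m$ as in the proof of Theorem~\ref{thm:main}. Since $\rho_n \geq \sigma(1+\alpha)^{1/2}\lambda_n(m)$, Lemmas~\ref{lem:cover} and~\ref{lem:signal} give both conclusions of the theorem whenever
\[ |\theta_k^\star|-\sigma\lambda_n(m) \to \infty. \]
Compared with \eqref{eq:zeta}, this removes the factor $1+\alpha$ and the term $(s^\star-s^\dagger-1)\log 2$, and it places no restriction on $s^\star$. In particular, small non-zero means elsewhere in the vector do no harm, however many there are.

The second is a short proof of the ``no important misses'' property, to which \citet{mn} devote their appendix. Suppose that $S^\dagger$ is non-empty, and let $\bar R$ be the average of $R_j$ over $S^\dagger$. At least half of these indices have $R_j \leq 2\bar R$. Taking $B$ to consist of them together with any given $k \in S^\dagger$, Lemma~\ref{lem:count} yields $1-p_k^n \leq 4(R_k+2\bar R)/s^\dagger$. Summing over $k \in S^\dagger$ gives $\pi^n(S \not\supseteq S^\dagger) \leq 12\bar R$. For $j \in S^\dagger$, a Gaussian integral shows that
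\[ \E_{\theta^\star} e^{-\alpha Y_j^2/(2\sigma^2)} = (1+\alpha)^{-1/2} \exp\Bigl\{-\frac{\alpha|\theta_j^\star|^2}{2\sigma^2(1+\alpha)}\Bigr\} \leq n^{-M}. \]
Hence $\E_{\theta^\star}\pi^n(S \not\supseteq S^\dagger) \leq 12Cn^{1+a_1-M}$. This vanishes when $M>1+a_1$, which is the condition used in their appendix.

\section{Conclusion}
\label{S:discuss}

Coverage for one mean does not require the posterior to classify the others correctly. The large means help only through the factor $s+1$ in \eqref{eq:ratio}, and that factor is also the number of ways to reach a configuration of size $s+1$ by adding one index. Lemma~\ref{lem:count} uses both facts, and so obtains the gain from the large means without deciding which of them are selected.

The count relies on the prior being uniform over configurations of each size, and on the marginal likelihood being a product over coordinates. In regression with correlated predictors, the gain from adding a variable depends on those already present, and so does the center of its conditional posterior. It would be interesting to know for which designs marginal coverage can still be proved without a selection theorem.

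\end{document}
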